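\documentclass[pre,11pt,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\msg}[2]{(#1\leftarrow #2)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence time of message passing for percolation on networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing calculations are carried out by iterating a set of equations to a fixed point. Cantwell and Newman gave a version of the method whose $r$th approximation accounts for loops of length up to $r+2$. They left open how many iterations it needs, suggesting a number of the order of the network diameter~$D$. We settle the worst case for bond percolation on networks of bounded degree, with neighborhood averages computed exactly and the occupation probability~$p$ bounded away from 0 and~1. For $r\le1$ we prove that $\Ord(D)$ iterations give the limiting percolation curve to any fixed tolerance in $p$ and in cluster size. For every $r\ge2$, however, we construct networks of $n$ nodes and diameter $\Ord(\log n)$ that need of order $n$ synchronous iterations, simultaneously for all $p$ in any prescribed closed subinterval of $(0,1)$. For every $r\ge1$ there are also networks on which, at one particular value of~$p$, constant accuracy takes a number of iterations doubly exponential in~$n$. We prove upper bounds showing that both constructions are extremal, the first up to a constant factor and the second up to a constant in the top exponent.
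\end{abstract}

\maketitle

\section{Introduction}
Many quantities defined on a network, from the size of an epidemic to the spectrum of a sparse matrix, can be estimated by message passing. One writes self-consistent equations for variables attached to pairs of nearby nodes and iterates them until the values settle. The standard equations, such as those for percolation~\cite{KNZ14,HP14}, neglect short loops. Cantwell and Newman~\cite{CN19} addressed this with a sequence of approximations, the $r$th of which treats loops of length up to $r+2$ explicitly. The case $r=0$ is the standard method, and they found $r=2$ to be very accurate for percolation on real networks.

The cost of the method is less well understood. If degrees are bounded and $r$ is fixed, one iteration on a network of $n$ nodes takes time~$\Ord(n)$. Reference~\cite{CN19} leaves the number of iterations as an open question. It argues heuristically that this number should be comparable to the diameter~$D$, which would give a running time of $\Ord(n\log n)$ on small-world networks.

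In this paper we determine how far such a guarantee can go, for bond percolation on networks of bounded degree with exact neighborhood averages and occupation probability $p$ bounded away from 0 and~1. Put
\begin{equation}
L=\begin{cases} D & \text{if } r\le1,\\ n & \text{if } r\ge2.\end{cases}
\label{eq:L}
\end{equation}
We show that $\Ord(L\delta^{-1}\log(1/\delta))$ iterations give the limiting curve to a fixed accuracy if a shift of $\delta$ in~$p$ is allowed, and that $2^{2^{\Ord(L)}}$ iterations do so with no shift (Theorem~\ref{thm:upper}). In the first sense, then, the diameter rule is correct for $r\le1$. For every $r\ge2$ it is false. There are networks of diameter $\Ord(\log n)$ on which synchronous iteration takes quadratic time for all $p$ in, say, $[0.01,0.99]$ (Theorem~\ref{thm:linear}). Finally, both upper bounds have the right form for every $r\ge1$ (Theorem~\ref{thm:critical}). For $r=1$ and $p=\frac12$, for instance, we give a network of 210 nodes on which some messages are still wrong in the third decimal place after $10^{300}$ iterations. All of these results concern the approach to the fixed point of the equations, and not how well that fixed point describes true percolation.

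Several lines of earlier work bear on the problem. For standard belief propagation on Ising ferromagnets, Dembo and Montanari~\cite{DM10} proved exponential convergence in a positive field. Koehler~\cite{Koehler19} proved size-independent rates for the free energy density on sparse graphs, and gave examples in which the messages themselves converge slowly. The loop-corrected method has been extended to other models and made cheaper per iteration~\cite{KCN21,CKR23,Hack25}, but we know of no bounds on its number of iterations on general networks.

A second line concerns multitype branching processes~\cite{Harris63}, whose extinction equations include the ones studied here. In a chain of $q$ critical types, each feeding the next, the survival probability decays as $t^{-1/2^{q-1}}$~\cite{Ogura75,FN76}. Esparza, Kiefer, and Luttenberger~\cite{EKL10} used a chain of this kind to make Newton's method exponentially slow. Our doubly exponential bound rests on this classical mechanism. Conversely, Etessami, Stewart, and Yannakakis~\cite{ESY12} showed that after a global preprocessing step Newton's method solves any such system with rational coefficients in polynomial time. Our lower bounds therefore concern message passing, and not every algorithm for the fixed point.

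A general branching process can be wired in any way one likes. Here we may choose only an undirected, unweighted network and a single number~$p$, and in standard message passing every route that information can take can also be taken in reverse. Our main observation is that loop corrections destroy this symmetry. Triangles are enough to build a one-way valve, and loops of length four are enough to hide all the shortcuts of a network from the messages.

\section{Message passing}
\label{sec:mp}
All networks are finite, simple, and connected, with degrees at most~$\Delta$. The neighborhood $N_i$ of node~$i$ is the set of edges that touch~$i$ or lie on a cycle of length at most $r+2$ through~$i$. There is one message $\msg ij$ for each node $j\ne i$ of~$N_i$.

Given a message $\alpha=\msg ij$, occupy each edge of $N_j\setminus N_i$ independently with probability~$p$. The \emph{children} of $\alpha$ are the messages $\msg jk$ for which $k\neq j$ is joined to $j$ by occupied edges. Call this random set~$\Gamma_\alpha$. In terms of $u_\alpha=1-H_{i\leftarrow j}(1)$, the equations of Ref.~\cite{CN19} for the percolating cluster read $u=F(u)$, where
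\begin{equation}
F_\alpha(u)=1-\Bigl\langle\prod_{\beta\in\Gamma_\alpha}(1-u_\beta)\Bigr\rangle .
\end{equation}
The predicted size of the cluster is
\begin{equation}
S(u)=\frac1n\sum_i\Bigl[1-\Bigl\langle\prod_{j\in\Gamma_i}(1-u_{i\leftarrow j})\Bigr\rangle\Bigr],
\label{eq:S}
\end{equation}
where $\Gamma_i$ is the set of nodes $j\ne i$ joined to $i$ by occupied edges of~$N_i$.

One iteration replaces $u$ by~$F(u)$. Both $F$ and $S$ are nondecreasing in $u$ and in~$p$. From the start $u^0=1$ the iterates $u^t=F^t(1)$ therefore decrease to the largest fixed point~$u^\infty(p)$. We write $S_t(p)=S(u^t)$ and $S_\infty(p)=S(u^\infty)$.

Suppose that each child $\beta$ is independently \emph{marked} with probability~$u_\beta$. Then $F_\alpha(u)$ is the probability that $\alpha$ has a marked child. Likewise $F^t_\alpha(u)$ is the probability of a marked individual in generation~$t$ of the branching process started from~$\alpha$. It follows that a random start~$v$ whose entries have mean at least $\lambda$ gives $\mathbb{E}F^t(v)\ge\lambda u^t$ and $\mathbb{E}S(F^t(v))\ge\lambda S_t$. Lower bounds for $u^0=1$ on quantities whose limit is zero thus carry over, in expectation, to random starts.

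Fix $0<p_0<\frac12$ and let $I=[p_0,1-p_0]$. The letters $c$ and $C$ denote positive constants depending only on $r$, $\Delta$, and~$p_0$. Let $m=m(r,\Delta)$ bound the number of edges in a neighborhood, and put $\kappa=p_0^m$. There are at most $mn$ messages, each with at most $m$ possible children, and for $p\in I$ each configuration of a neighborhood has probability at least~$\kappa$.

Let $M_{\alpha\beta}$ be the probability that $\beta\in\Gamma_\alpha$, and write $\alpha\to\beta$ if it is positive. This makes the messages into a directed graph. For $p\in I$ we have $\kappa\le M_{\alpha\beta}\le1-\kappa$ whenever $\alpha\to\beta$. We will use three inequalities:
\begin{align}
F_\alpha(v)-F_\alpha(w)&\le\textstyle\sum_\beta M_{\alpha\beta}\max(v_\beta-w_\beta,0),\label{eq:lip}\\
F_\alpha(\theta u)&\ge\theta F_\alpha(u)+\theta(1-\theta)Q_\alpha(u),\label{eq:conc}\\
F_\alpha(u;p+\delta)&\ge(1+\kappa\delta)F_\alpha(u;p).\label{eq:russo}
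\end{align}
Here $0\le\theta\le1$, $Q_\alpha(u)$ is the probability of at least two marked children, $\delta>0$, and $p,p+\delta\in I$. The first inequality is a union bound. The second follows by keeping each mark with probability~$\theta$. For the third, fix the marks. Reaching a marked child is then an increasing event that fails when no edge is occupied. Unless it is impossible, some edge is pivotal in some configuration, so by Russo's formula~\cite{Grimmett99} its probability has derivative at least $\kappa$ on~$I$. Since that probability is at most~1, Eq.~\eqref{eq:russo} follows.

Finally, suppose that $F(w)\ge(1+\zeta)w$ for some vector $w$ with entries in $[0,1]$ and some $\zeta\ge0$. Then $w\le u^\infty$, and induction using Eq.~\eqref{eq:conc} gives
\begin{equation}
F^t(v)\ge\min\bigl(1,\lambda(1+\zeta)^t\bigr)\,w
\label{eq:grow}
\end{equation}
for any start $v$ with entries in $[\lambda,1]$.

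\section{Convergence on networks with loops}

\subsection{Upper bounds}
The diameter rule assumes that a short path in the network gives a short path between messages. For $r=1$ this can fail for individual messages, as we will see in Section~\ref{sec:critical}. The following weaker statement is true, however, and is all we need.

\begin{lemma}
\label{lem:link}
There is an integer $\Lambda\le CL$, with $mn\le2^\Lambda$, such that for any two self-avoiding directed paths of $\Lambda$ messages each, some message on the second can be reached from some message on the first in at most $\Lambda$ steps.
\end{lemma}

\begin{proof}
For $r\ge2$ take $\Lambda=mn+1$, so that there are no such paths.

Let $r\le1$. Messages are now ordered pairs of adjacent nodes, so a self-avoiding path of messages is a walk in the network that uses no edge twice in the same direction. At most $B=\Delta^2+\Delta+1$ positions of such a walk are \emph{near} any given node, meaning within distance~1 of it.

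Call a walk \emph{taut} if nodes two steps apart on it are never near each other. If $i,j,k$ is taut then the edge $jk$ lies in $N_j\setminus N_i$, so $\msg ij\to\msg jk$. It is therefore enough to find a taut walk of at most $D+2$ edges that begins with a step of the first walk and ends with a step of the second.

Put $W=BD$ and take
\begin{equation}
\Lambda\ge(B+1)\bigl[W+B(W+1)+2\bigr].
\end{equation}
Since $n\le(\Delta+1)^D$, this and $mn\le2^\Lambda$ can both be achieved with $\Lambda\le CD$. Let $j_0,\dots,j_W$ be the beginning of the first walk. Deleting from the second walk the positions near~$j_0$ leaves at most $B+1$ stretches, one of which has more than $W+B(W+1)$ positions. Among its last $B(W+1)+1$ positions, one is near none of the~$j_a$. Ending there, we obtain a stretch $k_0,\dots,k_{W'}$ with $W'\ge W$, in which no $k_b$ is near $j_0$ and $k_{W'}$ is near no~$j_a$.

Suppose first that some $j_a$ is near some~$k_b$, and choose such a pair with $a-b$ smallest. Then $a\ge1$ and $b<W'$. By minimality $j_{a-1}$ is not near $k_b$ and $j_a$ is not near~$k_{b+1}$. In particular $j_a\ne k_b$, and $j_{a-1},j_a,k_b,k_{b+1}$ is the required walk.

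Otherwise, for $h=0,\dots,D$, let $d_h$ be the least distance between $j_a$ and $k_b$ over $a\ge W-hB$ and $b\le hB$. Since $D\ge d_0\ge\dots\ge d_D\ge2$, we have $d_h=d_{h+1}=d$ for some $h<D$. Take a shortest path $j_a,y_1,\dots,y_{d-1},k_b$ that attains~$d_h$. Decrease $a$ for as long as $j_{a-1}$ is near~$y_1$, and increase $b$ for as long as $k_{b+1}$ is near~$y_{d-1}$. Each index moves by less than~$B$, so we still have $a\ge1$ and $b<W'$, and the new $j_a$ and $k_b$ are at distance at least $d_{h+1}=d$. Hence $j_a,y_1,\dots,y_{d-1},k_b$ is still a shortest path, and so is taut. It remains taut when $j_{a-1}$ and $k_{b+1}$ are added at its ends.
\end{proof}

In Appendix~\ref{app:upper} we derive the following bounds from Lemma~\ref{lem:link}, with no further use of the geometry of the network.

\begin{theorem}
\label{thm:upper}
Consider any network with degrees at most~$\Delta$, and let $L$ be as in Eq.~\eqref{eq:L}. Let $p\in I$ and $0<\eps\le\frac12$, and let the start $v$ have entries in $[\lambda,1]$ with $\lambda>0$.

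(a) Every entry of $F^t(v)$ is within $\eps$ of $u^\infty(p)$ once
\begin{equation}
t\ge(1/\eps)^{2^{CL}}\bigl[1+\log(1/\lambda)\bigr].
\end{equation}

(b) If $\delta>0$ and $p\pm\delta\in I$, then
\begin{equation}
u^\infty(p-\delta)\le F^t(v)\le u^\infty(p+\delta)+\eps
\label{eq:sandwich}
\end{equation}
once
\begin{equation}
t\ge\frac C\delta\Bigl[L\log\frac1\delta+\log\frac1{\eps\lambda}\Bigr].
\label{eq:timeb}
\end{equation}
\end{theorem}

Under Eq.~\eqref{eq:sandwich} the error in $S$ is at most $S_\infty(p+\delta)-S_\infty(p-\delta)+m\eps$, whose integral over $p$ is at most $2\delta+m\eps$. For $r\le1$, therefore, $\Ord(D)$ iterations reproduce the curve $S_\infty(p)$ on $I$ with any prescribed integrated error. If $D=\Ord(\log n)$ this is the running time anticipated in Ref.~\cite{CN19}.

\subsection{Networks of small diameter}
\label{sec:hide}
Now let $r\ge2$. We describe a general way of building a network of small diameter in which certain messages behave as if the network were a long chain.

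Start with disjoint sets of nodes $K_1,\dots,K_q$, called \emph{levels}, each containing between two and six nodes. Choose a collection of distinct \emph{links}, each a set of two or more nodes drawn from one level or from two consecutive levels.

The \emph{frame} of the network is as follows. Join every two nodes whose levels differ by at most~2. For each $\ell$ add a node $z_\ell$ adjacent to all of $K_\ell$ and, if $\ell\ge2$, to $z_{\lfloor\ell/2\rfloor}$. The nodes $z_\ell$ form a binary tree, and degrees in the frame are at most~30.

To each link $X$ we then attach $s$ \emph{connectors}, where $s$ is a constant to be chosen. A connector has one \emph{leg} for each $x\in X$, which is a path of $\lceil r/2\rceil$ edges leading from $x$ through new nodes. If $r$ is odd the far ends of the legs are merged into one node, and if $r$ is even they are joined to one another. The nodes of $X$ are the \emph{terminals} of the connector and its other nodes are \emph{inner}. Within a connector any two terminals are at distance $r+1$. The resulting network has bounded degree, $n=\Theta(q)$ nodes, and diameter $\Ord(\log n)$.

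We call a message $\msg ij$ \emph{linked} if $i$ and $j$ belong to a common link, and \emph{inert} if $j$ is an inner node.

\begin{lemma}
\label{lem:hide}
(a) If $\msg ij$ is linked, the component of $j$ in $N_j\setminus N_i$ uses only connectors of links that contain $j$ but not~$i$. In each such connector it includes a path of $r+1$ edges from $j$ to every other terminal.

(b) Inert messages vanish at every fixed point.

(c) There is a $p_1>0$, depending on $r$ but not on~$s$, such that for $p\le p_1$ any fixed point that vanishes on the linked messages vanishes everywhere.
\end{lemma}

\begin{proof}
A cycle that uses an edge of a connector and also visits a node outside it has length at least $r+3$. So if $i$ is not a node of the connector, $N_i$ contains none of its edges. On the other hand, any two legs lie on a cycle of length $r+2$, closed by the frame edge between their terminals. So if $i$ is any node of the connector, $N_i$ contains all of its legs.

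(a) Let $k$ be $j$ itself or a node sharing a link with~$j$. We claim that every frame edge $kx$ lies in~$N_i$. This is clear if $i$ is $k$ or~$x$. Otherwise $k$ is adjacent to~$i$, since their levels differ by at most~2. If $x$ is also adjacent to $i$ we have a triangle. If not, it is enough to find a second common neighbor $k'\ne k$ of $i$ and~$x$, because $i,k,x,k'$ is then a cycle of length $4\le r+2$. When $x$ is a tree node, take another node in the level of~$k$. When $x$ belongs to a level, that level is 3 or 4 away from the level of~$i$, and we take $k'$ two levels from $i$ in the direction of~$x$. This proves the claim.

The only connectors with edges in $N_j$ belong to links containing~$j$, and by the claim a path from $j$ in $N_j\setminus N_i$ can never leave these connectors. It cannot enter those whose links contain~$i$, since their legs lie in~$N_i$. The others have no edges in~$N_i$, and their shortest paths from $j$ to the other terminals lie in~$N_j$.

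(b) If $j$ is inner and $\msg ij$ is a message, then $i$ belongs to the same connector, so all the legs lie in~$N_i$. The message can thus have children only if $r$ is even and $j$ is the far end of a leg, and these children are messages $\msg jk$ with $k$ another far end. Every edge at $k$ lies in~$N_j$, so they have no children of their own.

(c) Call a message \emph{loose} if both its nodes are in the frame and it is not linked. For a frame node~$j$, each frame edge in $N_j$ either touches $j$ or lies on a cycle of length at most $r+2$ through $j$ within the frame. The number of such edges is at most some $m_0$ depending only on~$r$. The children of a message $\msg ij$ are linked, inert, or loose. At most $2m_0$ can be loose, and none is loose unless one of those frame edges is occupied. The largest value $y$ of a loose message therefore satisfies $y\le2m_0^2py$, so $y=0$ if $p\le p_1=1/(4m_0^2)$. The only remaining messages have $i$ inner and $j$ in the frame, and all their children are now known to vanish.
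\end{proof}

For our first example, take levels of two nodes and links $K_\ell\cup K_{\ell+1}$ for $\ell<q$. Choose $s$ so large that, for $p\ge p_0$ and any link of at most six nodes, at least one connector is entirely occupied with probability at least~$\frac23$. Call $\msg ij$ a \emph{forward} message at level~$\ell$ if $i\in K_{\ell-1}$ and $j\in K_\ell$.

By Lemma~\ref{lem:hide}(a), a forward message at level $q$ has no children. At level $\ell<q$ its possible children are two forward messages at level $\ell+1$, some inert messages, and $\msg j{j'}$, where $j'$ is the other node of~$K_\ell$. The last has no children, since $j$ and $j'$ lie in the same links. Working down from level~$q$, we see that all forward messages vanish at every fixed point.

The iteration discovers this only one level at a time. Both forward children are present with probability at least~$\frac23$, so if both have value at least $\frac12$ their parent is updated to at least $\frac23\cdot\frac34=\frac12$. By induction, $u^t\ge\frac12$ on the forward messages at all levels $\ell\le q-t$.

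Since $u^t\ge u^\infty$, every node and every configuration in Eq.~\eqref{eq:S} makes a nonnegative contribution to $S_t-S_\infty$. If $\msg ij$ is one of the forward messages just described, the configuration of $N_i$ in which only the frame edge $ij$ is occupied contributes at least $\kappa/(2n)$. For $t\le q/2$ there are $\Theta(n)$ such nodes~$i$. We have proved the following.

\begin{theorem}
\label{thm:linear}
For every $r\ge2$ and $0<p_0<\frac12$ there are arbitrarily large networks of bounded degree and diameter $\Ord(\log n)$ on which
\begin{equation}
S_t(p)\ge S_\infty(p)+c
\end{equation}
for all $p\in[p_0,1-p_0]$ and all $t\le cn$. The constants and the degree bound depend only on $r$ and~$p_0$.
\end{theorem}

Together with Theorem~\ref{thm:upper}(b), this shows that for $r\ge2$ the worst-case number of iterations for a small fixed integrated error is~$\Theta(n)$, even when the diameter is logarithmic.

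Damping, momentum, and similar devices cannot remove the delay in the messages. Consider any synchronous scheme in which each message is updated using only its own equation and the past values of itself and its possible children. Build a second network in which $K_q$ has four nodes and its six pairs are additional links. Let $w$ equal $\frac12$ on the forward messages and the messages within~$K_q$, and 0 elsewhere. Each of these messages $\msg ij$ with $j\in K_q$ has at least two independent pair links available, so it has $F(w)\ge1-(\frac23)^2>\frac12$. The others have $F(w)\ge\frac12$ as before. Hence $u^\infty\ge w$.

The forward messages thus have limit 0 in the first network and at least $\frac12$ in the second, although their equations agree up to level $q-2$. For large~$q$, from equal starting values, the scheme gives the forward messages at levels up to $q/2$ identical values in the two networks during the first $q/3$ rounds. Each of them is then wrong by at least $\frac14$ in one of the two.

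\subsection{Critical slowing down}
\label{sec:critical}
Our second example works for every $r\ge1$. Take levels of six nodes and single out one node $e_\ell$ in each. The links are the 15 pairs within each level and the sets $X_\ell=\{e_{\ell-1}\}\cup K_\ell$ for $2\le\ell\le q$.

For $r\ge2$ we build the network as in Section~\ref{sec:hide} and set $\sigma=1-(1-p^{r+1})^s$. We define $p^*$ by $\sigma(p^*)=\frac14$, and choose $s$ large enough that $p^*\le p_1$.

For $r=1$ we use no frame. We make each $K_\ell$ and each $X_\ell$ into a clique, and for each pair within a level we add one inner node adjacent to just those two nodes. This network has $21q$ nodes and diameter~$\Theta(q)$. We set $\sigma=p^2$ and $p^*=\frac12$. For a level node~$i$, the neighborhood $N_i$ consists of the cliques containing $i$ and the two-edge paths attached to the pairs containing~$i$. The neighborhood of an inner node is a single triangle, which lies in the neighborhoods of both its neighbors, so inert messages have no children.

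In both cases the linked messages at level $\ell$ are of three kinds, with the following children apart from inert ones.
\begin{itemize}
\item An \emph{internal} message $\msg ij$ has $i,j\in K_\ell$. Each of the four messages $\msg jk$ with $k\in K_\ell\setminus\{i,j\}$ is a child independently with probability~$\sigma$.
\item An \emph{entry} message $\msg{e_{\ell-1}}j$ has $j\in K_\ell$. It behaves in the same way, with five choices of~$k$.
\item A \emph{backward} message $\msg j{e_{\ell-1}}$ has $j\in K_\ell$. Its children are internal and backward messages at level $\ell-1$.
\end{itemize}
In addition, an internal or entry message with $j=e_\ell$ and $\ell<q$ has each entry message at level $\ell+1$ as a child with probability at least~$\sigma$, independently of its internal children.

No internal or entry message has a backward child, because the edges leading back to $e_{\ell-1}$ are always removed as part of~$N_i$. This is the one-way valve. At $p^*$ each level is a critical branching process that feeds the next and receives nothing in return.

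Let $p\le p^*$ and consider any fixed point. If $\ell=q$, or if the entry messages at level $\ell+1$ vanish, the largest internal message $y$ at level $\ell$ satisfies $y\le1-(1-y/4)^4$. This forces $y=0$, and the entry messages at level $\ell$ then vanish too. So all internal and entry messages vanish by downward induction, and all backward messages by upward induction. For $r\ge2$, Lemma~\ref{lem:hide}(c) deals with the rest. For $r=1$ the remaining messages have only linked and inert children. Thus zero is the only fixed point.

To bound the iterates from below, write $4\sigma=1-\tau$ and assume $0\le\tau\le2^{-14}$. Choose numbers $0<\eps_\ell\le2^{-8}$ such that
\begin{equation}
\eps_{\ell+1}\ge64\,\eps_\ell\xi_\ell,\qquad\text{where }\xi_\ell=\eps_\ell+\tau .
\label{eq:profile}
\end{equation}
Define a vector $w$ as follows. At a level $\ell<q$, internal messages $\msg i{e_\ell}$ have value $\eps_\ell(1+8\xi_\ell)$, internal messages $\msg{e_\ell}j$ have value $\eps_\ell(1-\xi_\ell)$, and the other internal messages have value~$\eps_\ell$. At level $q$ all internal messages have value~$\eps_q$. At every level the entry messages with $j\ne e_\ell$ have value~$\eps_\ell$. All other messages have value~0.

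We claim that $F(w)\ge w$ at all levels $\ell<q$. If independent events have probabilities summing to~$x$, at least one occurs with probability at least $1-\exp(-x)\ge x/(1+x)$. To show that a message with value $y$ in $w$ is updated to at least~$y$, it is therefore enough to check that $x(1-y)\ge y$, where $x$ is the sum of the probabilities for an independent set of marked children. We drop the subscript~$\ell$ and note that $(1-\tau)(1-\eps)\ge1-\xi$ and $\xi\le2^{-7}$.
\begin{itemize}
\item For an internal message not involving $e_\ell$ we have $y=\eps$ and $x=(1-\tau)\eps(1+2\xi)$, so $x(1-y)\ge\eps(1-\xi)(1+2\xi)\ge y$. An entry message with $j\neq e_\ell$ has the same $y$ and a larger~$x$.
\item For $\msg{e_\ell}j$ we have $y=\eps(1-\xi)$ and $x=(1-\tau)\eps$, so $x(1-y)\ge\eps(1-\tau)(1-\eps)\ge y$.
\item For $\msg i{e_\ell}$ we have $y=\eps(1+8\xi)\le2\xi$. Using the four internal children and one entry child of value~$\eps_{\ell+1}$, together with Eq.~\eqref{eq:profile} and $\sigma\ge\frac{15}{64}$, we get $x\ge\eps(1-2\xi)+15\eps\xi$. So $x(1-y)\ge\eps(1+13\xi)(1-2\xi)\ge y$.
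\end{itemize}
This proves the claim.

At level $q$ the internal and entry messages of $u^t$ are at least~$y_t$, where $y_0=1$ and $1/y_{t+1}=1+1/[(1-\tau)y_t]$. This recursion gives $y_t\ge(1-\tau)^t/(t+1)$. By induction on $t$ we conclude that
\begin{equation}
u^t\ge w\quad\text{as long as}\quad\frac{(1-\tau)^t}{t+1}\ge\eps_q .
\label{eq:persist}
\end{equation}

As an example, take $r=1$, $p=\frac12$, and $q=10$, so that the network has 210 nodes. The choice $\eps_\ell=2^{-6-2^\ell}$ satisfies Eq.~\eqref{eq:profile}, with $\eps_1=2^{-8}$ and $\eps_{10}=2^{-1030}$. After $10^{300}$ iterations, some messages at the first level still exceed $0.003$, although their limit is zero.

For the general bounds, take $q=3h+1$ with $h$ large and $\eps_\ell=f_\ell/128$, where $f_\ell=\frac12$ for $\ell\le h+1$ and
\begin{equation}
f_{\ell+1}=f_\ell\max(f_\ell,128\tau)
\end{equation}
thereafter. This too satisfies Eq.~\eqref{eq:profile}. Each node $i\ne e_\ell$ in the first $h$ levels has a neighbor $j$ with $w_{i\leftarrow j}=2^{-8}$, so $S(w)\ge c$. Induction on $a$ gives $f_{h+1+a}\le\max(2^{-2^a},128\tau)$. Applying this to the last $h$ steps, we find
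\begin{equation}
\eps_q\le\max\bigl(2^{-2^h},128\tau\bigr)^h .
\label{eq:last}
\end{equation}

At $p=p^*$ we have $\tau=0$, and Eqs.~\eqref{eq:persist} and~\eqref{eq:last} give $S_t\ge c$ for all $t<2^{2^h}$.

At $p=p^*-\delta$ with $\delta$ small, $\tau$ lies between two constant multiples of~$\delta$, because $\sigma'(p^*)>0$. If $2^{-2^h}\le\tau\le2^{-14}$, then $128\tau\le\tau^{1/2}$ and so $\eps_q\le\tau^{h/2}$. Also $(1-\tau)^t\ge\exp(-2\tau t)$ and $t+1\le\tau^{-1}\exp(\tau t)$. Equation~\eqref{eq:persist} therefore gives $S_t\ge c$ for all
\begin{equation}
t\le\frac{h/2-1}{3\tau}\log\frac1\tau .
\end{equation}

At $p>p^*$ we use the vector $w$ constructed for $\tau=0$. The inequality $F(w)\ge w$ persists at levels $\ell<q$ by monotonicity in~$p$. It holds at level $q$ as soon as $4\sigma(1-\eps_q)\ge1$, which is true for $p\ge p^*+C\eps_q$. Then $u^\infty\ge w$ and $S_\infty\ge c$. Since $n=\Theta(h)$, we have proved the following.

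\begin{theorem}
\label{thm:critical}
For every $r\ge1$ there are a value $p^*\in(0,1)$ and arbitrarily large networks of bounded degree such that $S_\infty(p)=0$ for all $p\le p^*$, and yet:

(a) $S_t(p^*)\ge c$ for all $t\le2^{2^{cn}}$;

(b) $S_t(p^*-\delta)\ge c$ for all $t\le cn\delta^{-1}\log(1/\delta)$, whenever $2^{-2^{cn}}\le\delta\le c$;

(c) $S_\infty\bigl(p^*+2^{-2^{cn}}\bigr)\ge c$.

\noindent For $r=1$ we have $p^*=\frac12$ and $D=\Theta(n)$. For $r\ge2$ we have $D=\Ord(\log n)$. The constants and the degree bound depend only on~$r$.
\end{theorem}

In all these networks $L=\Theta(n)$. Part~(a) thus matches Theorem~\ref{thm:upper}(a) up to the constant in the top exponent, and part~(b) matches Theorem~\ref{thm:upper}(b) up to a constant factor, jointly in $L$ and~$\delta$ over the stated range. Part~(c) shows that the fixed point is itself ill-conditioned. Whatever solver is used, exponentially many digits of $p$ can be needed to determine $S_\infty$ to constant accuracy.

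Parts (a) and~(b) also hold if the messages are updated one at a time, once per sweep, in any order. The last level has only 30 internal messages, so the proof of Eq.~\eqref{eq:persist} goes through with $t$ replaced by $30t+1$ in its condition.

\section{Conclusions}
We have found the worst-case convergence time of the Cantwell--Newman percolation equations for $r\ge1$ on networks of bounded degree. When only triangles are accounted for, the time is governed by the diameter. Once loops of length four are included it is governed by the number of nodes, even if the diameter is logarithmic. In each case the dependence is linear if a fixed tolerance in $p$ is allowed and doubly exponential if it is not.

One practical consequence concerns stopping rules. The sum of the entries of $u^t$ can fall by at most $mn$ in total, so within $mn/\zeta+1$ iterations there is one in which no message changes by more than~$\zeta$. On the large networks of Theorem~\ref{thm:critical} at~$p^*$, a program that stops at this point returns a value of $S$ far from the fixed point, even if $\zeta$ is exponentially small in~$n$.

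Our networks are designed to be difficult, and they do not contradict the good performance reported on empirical data. It would be useful to know which random ensembles satisfy Lemma~\ref{lem:link} with $\Lambda=\Ord(\log n)$ for $r\ge2$, since Appendix~\ref{app:upper} would then restore the diameter rule for them. We have not shown that our upper bounds are tight for $r=0$, and we have not treated unbounded degrees, Monte Carlo neighborhood averages, or the equations for matrix spectra.

\appendix
\section{Proof of the upper bounds}
\label{app:upper}
We call the strongly connected components of the directed graph of messages \emph{classes}. Lemma~\ref{lem:link} has two consequences.

First, if $\beta$ can be reached from $\alpha$ at all, it can be reached in at most $3\Lambda$ steps. Otherwise the lemma would give a shortcut from the first $\Lambda$ messages of a shortest path to the last~$\Lambda$. Since $F_\alpha(u)\ge\kappa u_\beta$ when $\alpha\to\beta$, any $u$ with $F(u)\le u$ therefore satisfies
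\begin{equation}
u_\alpha\ge\kappa^{3\Lambda}u_\beta\quad\text{if $\beta$ can be reached from $\alpha$.}
\label{eq:harnack}
\end{equation}

Second, a directed path meets at most $2\Lambda$ classes. Erasing its loops does not change the classes it meets. If more than $2\Lambda$ messages remain, the lemma gives a route from the last $\Lambda$ back to the first~$\Lambda$, so all but at most $2\Lambda-2$ of them lie in one class.

\subsection{Convergence at a given $p$}
We will trap the iterates between two nearby vectors $w$ and~$u$. Define
\begin{equation}
b=\frac{\kappa^{6\Lambda+2}}{8m^2},\qquad\eps_1=\frac\eps2,\qquad\eps_{h+1}=b\,\eps_h^3,
\end{equation}
and put $g_h=4m\eps_{h+1}/\kappa$ and $\zeta=\eps_{2\Lambda+1}$. The iterates $u^t$ decrease and their entries sum to at most~$mn$, so for some $t_1\le mn/\zeta$ the vector $u=u^{t_1}$ satisfies $u-\zeta\le F(u)\le u$.

The \emph{depth} $h\le2\Lambda$ of a class is the largest number of classes met by a path ending in it. Call a class of depth $h$ \emph{large} if $u\ge\eps_h$ somewhere on it. By Eq.~\eqref{eq:harnack}, we then have $u\ge\kappa^{3\Lambda}\eps_h$ everywhere on it. Set
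\begin{equation}
w_\alpha=(1-\eps_h)u_\alpha-g_h
\end{equation}
on each large class of depth~$h$, and $w_\alpha=0$ on all other classes. Since $g_h\le\frac12\kappa^{3\Lambda}\eps_h$, we have $w\ge0$, and $0\le u-w\le2\eps_h$ at depth~$h$.

Let $\alpha$ belong to a large class $\mathcal C$ of depth~$h$. Its possible children outside $\mathcal C$ have greater depth, so $u-w\le2\eps_{h+1}$ on them. Comparing $w$ with $(1-\eps_h)u$ by Eq.~\eqref{eq:lip}, and then using Eq.~\eqref{eq:conc}, we get
\begin{align}
F_\alpha(w)\ge{}& w_\alpha-\zeta-2m\eps_{h+1}\nonumber\\
&+g_h\Bigl(1-\sum_{\beta\in\mathcal C}M_{\alpha\beta}\Bigr)+\tfrac12\eps_hQ_\alpha(u).
\end{align}
If $\alpha$ has at most one possible child in~$\mathcal C$, the sum is at most $1-\kappa$. If it has two or more, the sum is at most $m$ and
\begin{equation}
\tfrac12\eps_hQ_\alpha(u)\ge\tfrac12\eps_h\,\kappa\,(\kappa^{3\Lambda}\eps_h)^2=mg_h .
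\end{equation}
Either way the second line is at least $\kappa g_h=4m\eps_{h+1}$, so $F_\alpha(w)\ge w_\alpha+\zeta$. Thus $F(w)\ge(1+\zeta)w$ everywhere.

By Eq.~\eqref{eq:grow} and monotonicity, $w\le F^t(v)\le u$ once $t\ge t_1$ and $t\ge(2/\zeta)\log(1/\lambda)$. We also have $w\le u^\infty\le u$ and $u-w\le\eps$. Since $\zeta\ge(b\eps/2)^{9^\Lambda}$ and $mn\le2^\Lambda$, this proves Theorem~\ref{thm:upper}(a).

\subsection{Convergence with a tolerance in $p$}
Put $\gamma=\kappa\delta/3\le\frac16$. Unless otherwise indicated, $F$ and $M$ are evaluated at~$p$. By Eq.~\eqref{eq:russo}, the vector $w=u^\infty(p-\delta)$ satisfies $F(w)\ge(1+3\gamma)w$. The lower bound in Eq.~\eqref{eq:sandwich} then follows from Eq.~\eqref{eq:grow}.

For the upper bound it is enough to consider the start~$1$. Call a class \emph{active} if the restriction of $M$ to it has spectral radius at least $1-\gamma$. Let $Z$ be the set of messages from which no active class can be reached. No directed path leaves~$Z$.

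\emph{Messages in $Z$.} Let $A$ be the restriction of $M/(1-\gamma/2)$ to~$Z$, and let $R=\sum_{t\ge0}A^t$. The spectral radius of $A$ is at most $1-\gamma/2$, and its row sums are at most~$2m$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so $R_{\alpha\alpha}\le2/\gamma$. If $\alpha$ can be reached from $\beta$ in $d\le\Lambda$ steps, then $R_{\alpha\beta}(A^d)_{\beta\alpha}\le R_{\alpha\alpha}$, and hence
\begin{equation}
R_{\alpha\beta}\le2\kappa^{-\Lambda}/\gamma .
\label{eq:middle}
\end{equation}

A row sum of $R$ is the total weight of all walks from a given message~$\alpha_0$, the weight of a walk being the product of the entries of $A$ along it. By the usual loop erasure, such a walk consists of a closed walk up to its last visit to~$\alpha_0$, a step to some~$\alpha_1$, a closed walk up to its last visit to~$\alpha_1$, and so on. The path $\alpha_0,\dots,\alpha_T$ is self-avoiding. Call the walk \emph{short} if $T\le\Lambda$. The short walks from a given message have total weight at most
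\begin{equation}
\sum_{T=0}^{\Lambda}(2/\gamma)^{T+1}(2m)^T\le(4m/\gamma)^{\Lambda+1}.
\end{equation}

Every walk is a short walk, followed by a middle walk whose endpoints obey Eq.~\eqref{eq:middle}, followed by another short walk. If $T\le2\Lambda$ the middle walk can be taken to have length zero. If $T>2\Lambda$, Lemma~\ref{lem:link} gives $a<\Lambda$ and $a'>T-\Lambda$ such that $\alpha_a$ can be reached from $\alpha_{a'}$ in at most $\Lambda$ steps, and we cut the walk where its closed walks at $\alpha_a$ and $\alpha_{a'}$ begin. There are at most $mn\le2^\Lambda$ choices for the end of the middle walk, so every row sum of $R$ is at most
\begin{equation}
(4m/\gamma)^{2\Lambda+2}\,2^{\Lambda+1}\kappa^{-\Lambda}/\gamma\le\gamma^{-CL}.
\end{equation}
Since $F(u)\le Mu$ by Eq.~\eqref{eq:lip}, it follows that
\begin{equation}
u^t\le(1-\gamma/2)^t\gamma^{-CL}\quad\text{on } Z.
\label{eq:decay}
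\end{equation}

\emph{Messages outside $Z$.} Write $u^+=u^\infty(p+\delta)$. Let $x$ be the right Perron vector of $M$ on an active class, scaled to have largest entry $\gamma/m$ and extended by zero. The sum of $x$ over any set of children is at most~$\gamma$, so inclusion--exclusion gives $F(x)\ge(1-\gamma/2)Mx$. By Eq.~\eqref{eq:russo},
\begin{equation}
F(x;p+\delta)\ge(1+3\gamma)(1-\gamma/2)(1-\gamma)\,x\ge x .
\end{equation}
Hence $u^+\ge x$, and Eq.~\eqref{eq:harnack} gives $u^+\ge\mu$ everywhere outside~$Z$, where $\mu=\kappa^{3\Lambda}\gamma/m$.

By Eq.~\eqref{eq:decay}, after a time of the order of Eq.~\eqref{eq:timeb} we have $u^t\le\min(\eps,\gamma\mu/m)$ on~$Z$. Suppose that at such a time $u^t\le\theta u^+$ outside~$Z$, with $\theta\ge1$. Equations~\eqref{eq:lip}--\eqref{eq:russo} then give, outside~$Z$,
\begin{align}
u^{t+1}&\le F\bigl(\min(\theta u^+,1)\bigr)+\gamma\mu\le\theta F(u^+)+\gamma\mu\nonumber\\
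&\le\Bigl(\frac1{1+3\gamma}+\gamma\Bigr)\theta u^+\le(1-\gamma)\,\theta u^+ .
\end{align}
We may begin with $\theta=1/\mu$, so after a further $\lceil\gamma^{-1}\log(1/\mu)\rceil$ iterations $u^t\le u^+$ outside~$Z$. This remains true at later times because $u^t$ decreases. The total time is bounded by Eq.~\eqref{eq:timeb}, which proves Theorem~\ref{thm:upper}(b).

\end{document}
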